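# A TREE-PLUS-POISSON LAW FOR SPARSIFIED HESSIANS IN ENTROPIC OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse Newton methods for entropic optimal transport (OT) discard the small entries of the current plan, and the Proximal-Sinkhorn-Newton method counts the survivors to choose its solver. Unregularized optimal plans are generically forests, so we ask how many independent cycles the survivors contain. For smoothed costs, the answer is governed by one parameter $\Lambda$. For a uniform random $n\times n$ cost with regularization $1/\beta$, it is $n^2/\beta$ times the logarithm of the retained dynamic range. When the marginals are fixed, every factorial moment of the cycle count is at most that of a Poisson variable with mean $\Lambda$, and this Poisson law occurs as a limit. The maximum over all diagonal scalings of the kernel, which covers every iterate, follows a different law. It is $\mathcal O(n/\log(1+n/\Lambda))$, and this order is attained down to exponentially small $\Lambda$. Neither bound involves an optimality gap. The results explain an empirical log-linear sparsity law and give an explicit $\beta$ beyond which the solver selects Newton's method.

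**Keywords:** Optimal transport, Hessian sparsification, Smoothed analysis, Random spanning trees.

## 1 INTRODUCTION

Optimal transport (OT) moves one distribution onto another at least cost. In machine learning it is usually solved with an entropic penalty (Cuturi, 2013). Given positive probability vectors $\boldsymbol a\in\mathbb R^m$ and $\boldsymbol b\in\mathbb R^n$ with $2\le m\le n$, the entropic plan is

$$P_\beta=\arg\min_{P\in\mathbb U}\ C\cdot P+\frac1\beta\sum_{ij}P_{ij}\log P_{ij},\qquad \mathbb U=\{P\ge0: P\mathbf 1=\boldsymbol a,\ P^\top\mathbf 1=\boldsymbol b\}.\tag{1}$$

Sinkhorn and Newton iterations move among the diagonal scalings of the entrywise exponential $\exp(-\beta C)$. The current scaling is the off-diagonal block of the dual Hessian, and sparse Newton methods delete its small entries (Tang et al., 2024; Tang & Qiu, 2024; Pan et al., 2026).

The Proximal-Sinkhorn-Newton method (PSN; Anonymous, 2027) deletes the entries below a threshold $\tau$ and calls Newton's method only if few remain. Its complexity bound takes the resulting sparsity as an input. Its Appendix O observes that the sparsity is almost linear in $\log\tau$. Two obstacles stand in the way of predicting this quantity.

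**Dependence on the optimality gap.** The closest earlier guarantee is Theorem 1 of Tang et al. (2024), which builds on Weed (2018). It compares an iterate with an unregularized solution and requires $\beta>(1+2\log n)/\Delta$, where $\Delta$ is the cost gap between optimal and suboptimal vertices of $\mathbb U$. Sparsity results for continuous marginals (Wiesel & Xu, 2024; González-Sanz et al., 2026) need no gap, but they concern the width of a support in Euclidean space.

**Dependence of the iterates on the cost.** Randomness in the cost prevents near-ties in a fixed optimization problem (Mulmuley et al., 1987; Beier & Vöcking, 2006). An iterate, however, is the entropic plan of its own marginals, and these depend on $C$. A bound for fixed marginals does not apply to it.

A vertex of $\mathbb U$ is supported on a forest. This suggests the following question.

> How far from a forest is the thresholded plan, at the solution and at the worst diagonal scaling?

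View $E=[m]\times[n]$ as the edge set of the complete bipartite graph. Put $r=m+n-1$ and $s=\max_i a_i$. For a matrix $Q$, let $G_\tau(Q)=\{e\in E:Q_e\ge\tau\}$. Let $\operatorname{cyc}(G)$ be the number of independent cycles of $G$, that is, the least number of edges whose removal leaves a forest. It is monotone in $G$, and

$$|G|\le r+\operatorname{cyc}(G).\tag{2}$$

**Definition 1 (Smoothed Cost).** A random cost $C$ is *smoothed with weights* $(\phi_e)$ if it has a density and, for each $S\subseteq E$, the conditional density of $C_S$ given $C_{E\setminus S}$ is at most $\prod_{e\in S}\phi_e$. We write $\Phi=\sum_e\phi_e$.

Independent entries with densities bounded by $\phi_e$ qualify, whatever their means. For the *uniform cost*, whose entries are independent and uniform on $[0,1]$, we have $\Phi=mn$. Throughout the paper, $C$ is smoothed.

Call a random integer $X\ge0$ *sub-Poisson with parameter* $\Lambda$ if $\mathbb E\binom Xk\le\Lambda^k/k!$ for all $k\ge 1$. Then $\mathbb E(1+t)^X\le e^{t\Lambda}$ for $t\ge0$, so $\Pr[X\ge k]\le e^{-\Lambda}(e\Lambda/k)^k$ for $k\ge\Lambda$.

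**Theorem 1 (Tree Plus Poisson).** *For all fixed marginals, $\beta>0$ and $0<\tau<s$, the count $\operatorname{cyc}(G_\tau(P_\beta))$ is sub-Poisson with parameter*

$$\Lambda=\frac\Phi\beta\log\frac s\tau.\tag{3}$$

Our results fall into three groups.

- **A Poisson law at the solution.** We bound all joint densities of the entries outside a random spanning tree. This gives Theorem 1, the log-linear law, and a version for quadratic regularization.
- **A different law over all scalings.** The largest cycle count is $\mathcal O(r/\log(1+r/\Lambda))$. This can be nearly linear in $n$ while the solution is a forest. Both laws are sharp.
- **Guarantees for PSN.** We bound the sparsity of all Hessians in a run at once. If the threshold uses the $\ell_1$ norm of the gradient, the Poisson law holds for the whole run.

## 2 CYCLES OF THE ENTROPIC PLAN

### 2.1 The dual Hessian

Fix the gauge $y_n=0$ and let $\boldsymbol z=(x_1,\dots,x_m,y_1,\dots,y_{n-1})\in\mathbb R^r$ be the potentials. For $e=(i,j)$, write $z_e=x_i+y_j=(A^\top\boldsymbol z)_e$. The incidence matrix $A\in\{0,1\}^{r\times E}$ has rank $r$. For $|T|=r$, the minor $\det A_T$ is $\pm1$ if $T$ is a spanning tree, and zero otherwise.

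The plan at $\boldsymbol z$, and the gradient and Hessian of the dual objective $f$, are

$$P(\boldsymbol z)_e=e^{\beta(z_e-C_e)-1},\qquad \nabla f=AP(\boldsymbol z)-(\boldsymbol a,\tilde{\boldsymbol b}),\qquad H=\beta A\operatorname{diag}(P(\boldsymbol z))A^\top,\tag{4}$$

where $\tilde{\boldsymbol b}$ omits $b_n$. The sparsified Hessian $\hat H$ keeps the diagonal of $H$ and the off-diagonal entries indexed by $G=G_\tau(P(\boldsymbol z))$. By (2), its number of nonzeros satisfies

$$\|\hat H\|_0\le3r+2\operatorname{cyc}(G).\tag{5}$$

### 2.2 Entries outside a random spanning tree

We allow a general penalty $\psi$ that is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\psi''>0$ and $\psi'(0+)=-\infty$. Let $P$ minimize $C\cdot P+\sum_e\psi(P_e)$ over $\mathbb U$. Set

$$\xi_e=\psi'(P_e),\qquad w_e=1/\psi''(P_e).$$

Given $C$, draw a spanning tree $T$ with probability proportional to $\prod_{e\in T}w_e$. For problem (1), $\xi_e=(1+\log P_e)/\beta$, and the weights $w_e=\beta P_e$ are those of the Hessian.

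**Lemma 1 (Off-Tree Density Bound).** *For every $S\subseteq E$,*

$$\det\Big(-\frac{\partial\xi_S}{\partial C_S}\Big)=\Pr[T\cap S=\emptyset\mid C].\tag{6}$$

*Moreover, for every Borel set $B\subseteq\mathbb R^S$,*

$$\Pr[T\cap S=\emptyset,\ \xi_S\in B]\le\operatorname{vol}(B)\prod_{e\in S}\phi_e.\tag{7}$$

An entry may barely respond to its own cost, in which case randomness in that cost does not spread it out. Identity (6) shows that exactly these entries are likely to belong to $T$, which has only $r$ edges.

The ingredients have precedents. Cappellini et al. (2009) use a Jacobian to compute the density of a Sinkhorn-scaled random matrix. Determinantal formulas for random trees are classical (Burton & Pemantle, 1993). Estimate (7) is analogous to those of Wegner (1981) and Minami (1996) for eigenvalues of random operators.

**Corollary 1 (Log-Linear Sparsity).** *Let $\kappa=\Phi/\beta$ and $0<\tau<\min(1,1/\kappa)$. Then*

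$$\mathbb E|G_\tau(P_\beta)|\le\kappa\log\frac1{\kappa\tau}+\kappa+r.$$

*For the uniform cost with uniform marginals, where $\kappa=mn/\beta$, we also have*

$$\Big(1+\frac{\log(1/\tau)}\beta\Big)\,\mathbb E|G_\tau(P_\beta)|\ge\kappa\log\frac1{\kappa\tau}-r.$$

For random assignment with $\log(1/\tau)\ll\beta$, this proves the reported linear trend and identifies its slope as $n^2/\beta$.

The lemma also controls the exact support of quadratically regularized OT (Blondel et al., 2018).

**Corollary 2 (Quadratic Regularization).** *Let $\gamma>0$ and let $P$ minimize $C\cdot P+\frac\gamma2\sum_eP_e^2$ over $\mathbb U$. Then $\operatorname{cyc}(\operatorname{supp}P)$ is sub-Poisson with parameter $\gamma\sum_{ij}\phi_{ij}\min(a_i,b_j)$.*

**Remark 1.** Definition 1 allows dependence. By Hadamard's inequality, a Gaussian cost with precision matrix $\Omega$ is smoothed with $\phi_e=\sqrt{\Omega_{ee}/2\pi}$. Up to row and column terms, which do not affect the plan, this covers squared distances between linearly independent source points and targets perturbed by independent isotropic Gaussian noise.

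## 3 CYCLES OF ARBITRARY SCALINGS

Call $\boldsymbol z$ *feasible* if every slack $C_e-z_e$ is nonnegative. For $\delta>0$, define

$$\mathcal K(\delta)=\max_{\boldsymbol z\text{ feasible}}\operatorname{cyc}\{e:C_e-z_e\le\delta\}.\tag{8}$$

This quantity depends on neither $\beta$ nor the marginals.

**Lemma 2 (From Scalings to Slacks).** *Let $Q$ be a positive diagonal scaling of $\exp(-\beta C)$ with entries at most $M$, and let $\tau\ge Me^{-\beta\delta}$. Then $\operatorname{cyc}(G_\tau(Q))\le\mathcal K(\delta)$. Equality holds for the entropic plan $Q$ of some marginals, with $M=\max_eQ_e$ and $\tau=Me^{-\beta\delta}$.*

**Theorem 2 (Uniform Cycle Bound).** *Let $\Lambda=\Phi\delta$ and $R=r\log\big(4e(2+\Lambda/r)\big)$. For all $t\ge0$,*

$$\mathbb E(1+t)^{\mathcal K(\delta)}\le e^{R+t\Lambda}.\tag{9}$$

*Consequently, both in expectation and with probability at least $1-e^{-r}$,*

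$$\mathcal K(\delta)\le\min\left\{\frac{7r}{\log(1+r/\Lambda)},\ \Big(\sqrt\Lambda+\sqrt{(R+r)/2}\Big)^2\right\}.\tag{10}$$

When $\Lambda/r\to\infty$, the second bound is $(1+o(1))\Lambda$, which agrees with Theorem 1 to leading order. When $\Lambda\ll r$, the two laws separate, and Section 5 shows that they must.

The proof conditions on the costs of a basis, as Dyer et al. (1986) do. It counts bases by their degree sequences, following Balinski (1985). It handles near-tight constraints by a random perturbation in the spirit of Clarkson & Shor (1989).

## 4 CONSEQUENCES FOR THE PROXIMAL-SINKHORN-NEWTON METHOD

PSN uses the threshold $\tau=\|\nabla f\|_2$ and stops when this norm falls below a tolerance $\rho_{th}$. It selects Newton's method when $\|\hat H\|_0<\lambda n$, with $\lambda=35$ or $70$.

**Corollary 3 (Guaranteed Switch).** *Let $\delta=\beta^{-1}\log(1+s/\rho_{th})$. At every $\boldsymbol z$ with $\|\nabla f(\boldsymbol z)\|_2\ge\rho_{th}$, the Hessian of PSN satisfies $\|\hat H\|_0\le3r+2\mathcal K(\delta)$. If*

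$$\beta\ge\frac\Phi r\log\Big(1+\frac s{\rho_{th}}\Big),\tag{11}$$

*then with probability at least $1-e^{-r}$, all these Hessians have fewer than $31n$ nonzeros.*

Under (11), the sparsity test therefore passes for any warm start, and the later Hessians remain sparse. For random assignment with $n=500$ and $\rho_{th}=10^{-6}$, condition (11) holds for $\beta\ge2000$.

A change of norm in the threshold gives the stronger Poisson law along the entire run. The link is a standard cut estimate for potential-driven flows.

**Lemma 3 (Entrywise Error).** *For every $\boldsymbol z$, we have $\max_e|P(\boldsymbol z)_e-(P_\beta)_e|\le\|\nabla f(\boldsymbol z)\|_1$.*

**Theorem 3 (Poisson Law Along the Run).** *Use the threshold $\tau=2\|\nabla f(\boldsymbol z)\|_1$, and let $0<\rho_{th}<s$. There is one sub-Poisson variable $X$, with parameter $\Lambda=\Phi\beta^{-1}\log(s/\rho_{th})$, such that the following hold at every $\boldsymbol z$ with $\|\nabla f(\boldsymbol z)\|_2\ge\rho_{th}$.*

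1. *The retained graph has at most $X$ independent cycles.*
2. *Elimination solves a linear system in $\hat H$ with $\mathcal O(n+X^3)$ arithmetic operations.*
3. *In exact arithmetic, conjugate gradients with a forest preconditioner solves it in at most $X+1$ iterations, each costing $\mathcal O(n+X)$.*

The forest preconditioner goes back to Vaidya. Spielman & Teng (2014) discuss it and give nearly linear approximate solvers for all symmetric diagonally dominant systems. Theorem 3 concerns exact solves. For the uniform cost and $\beta\ge n^{5/3}\log(s/\rho_{th})$, the most expensive solve in a run takes $\mathcal O(n)$ operations in expectation. Forming $\hat H$ still costs $\mathcal O(mn)$.

## 5 SHARPNESS

We test the bounds against three questions, each answered by proof.

- Q1. Is the Poisson distribution in Theorem 1 attained?
- Q2. Is the order $r/\log(1+r/\Lambda)$ in Theorem 2 attained?
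- Q3. Do the two laws already separate for the uniform cost?

### 5.1 Fixed marginals

**Theorem 4 (Poisson Limit).** *Take the uniform cost and uniform marginals, with $m=2$ and $n$ odd. Fix $\Lambda>0$ and define $\tau$ by (3). As $\beta\to\infty$ and then $n\to\infty$, $\operatorname{cyc}(G_\tau(P_\beta))$ converges in distribution to $\mathrm{Poisson}(\Lambda)$.*

By Fatou's lemma, none of the factorial moment bounds in Theorem 1 can be improved by a constant factor.

### 5.2 Arbitrary scalings

**Theorem 5 (Matching Lower Bound).** *Let $m=n\ge12$ and $n2^{-n/8}\le\Lambda\le n^2$. There exist a smoothed cost with independent entries and $\delta>0$ such that $\Phi\delta\le\Lambda$ and*

$$\mathbb E\,\mathcal K(\delta)\ge10^{-3}\,\frac r{\log(1+r/\Lambda)}.$$

### 5.3 The uniform cost

**Theorem 6 (Separation for the Uniform Cost).** *Take the uniform cost with $m=n$. Let $0<\delta\le1/16$ and $\ell=\lceil\log_4(1/\delta)\rceil$. If $n\ge16\ell^3$, then $\mathbb E\,\mathcal K(\delta)\ge n/(192\ell^3)$.*

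For example, let $\beta=n^3\log n$ and $\tau=s/n^2$. For any fixed marginals, the thresholded plan is a forest with probability at least $1-2/n$.

Now choose the marginals after seeing $C$. The largest entry of a plan lies in $[s/n,s]$, so Lemma 2 places the largest cycle count between $\mathcal K(n^{-3})$ and $\mathcal K(2n^{-3})$. Its expectation is thus at least of order $n/\log^3n$ and at most of order $n/\log n$.

## 6 CONCLUSION

For smoothed costs, a thresholded entropic plan is a forest plus a sub-Poisson number of edges. Over all diagonal scalings, the worst-case excess has order $n/\log(1+n/\Lambda)$. These laws replace the sparsity parameter in the analysis of PSN by explicit bounds.

Our results do not bound the number of Newton steps. They also do not cover unperturbed low-dimensional geometric costs, which have no density on $\mathbb R^E$. The lower bounds concern the worst scaling, which a given run need not visit. For the uniform cost and polynomially small $\Lambda$, a factor $\log^2n$ remains between Theorems 2 and 6.

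## A PROOFS FOR THE ENTROPIC PLAN

**Proof of Lemma 1.** The minimizer is unique by strict convexity. It is positive because $\boldsymbol a\boldsymbol b^\top\in\mathbb U$ is positive and $\psi'(0+)=-\infty$. It is therefore characterized by

$$\xi=A^\top\boldsymbol z-C,\qquad AP=(\boldsymbol a,\tilde{\boldsymbol b}).\tag{12}$$

Let $W=\operatorname{diag}(w)$ and $H=AWA^\top\succ0$. Since $W$ and $H$ are invertible, the implicit function theorem shows that $(P,\boldsymbol z)$ is a $C^1$ function of $C$.

*The Jacobian.* Differentiating (12) and using $dP=W\,d\xi$ gives $H\,d\boldsymbol z=AW\,dC$. Hence

$$-\frac{\partial\xi_S}{\partial C_S}=I-A_S^\top H^{-1}A_SW_S.$$

By Sylvester's determinant identity and the Cauchy–Binet formula, the determinant of this matrix is

$$\frac{\det(H-A_SW_SA_S^\top)}{\det H}=\frac{\sum_{T\subseteq E\setminus S}\prod_{e\in T}w_e}{\sum_T\prod_{e\in T}w_e},$$

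where both sums range over spanning trees. This proves (6).

*Injectivity.* If $E\setminus S$ contains no spanning tree, (7) is trivial. Otherwise, we claim that $C_S\mapsto\xi_S$ is injective for fixed $C_{E\setminus S}$.

Suppose $C$ and $C'$ agree off $S$ and $\xi_S=\xi'_S$. Then $P_S=P'_S$, so $(C-C')\cdot(P-P')=0$. Since $A(P-P')=0$, equation (12) gives $(\xi-\xi')\cdot(P-P')=0$. Strict monotonicity of $\psi'$ forces $P=P'$. Thus $C-C'=A^\top(\boldsymbol z-\boldsymbol z')$. This vector vanishes on a spanning tree, so $\boldsymbol z=\boldsymbol z'$ and $C=C'$.

*Change of variables.* Condition on $C_{E\setminus S}$. By (6) and Definition 1, the conditional probability of the event in (7) is at most

$$\Big(\prod_{e\in S}\phi_e\Big)\int_{\mathbb R^S}\mathbf 1\{\xi_S\in B\}\Big|\det\frac{\partial\xi_S}{\partial C_S}\Big|\,dC_S.$$

By injectivity, the integral is at most $\operatorname{vol}(B)$. □

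We use the following consequence three times. For deterministic compact intervals $I_e\subset(0,\infty)$, let $X=\#\{e\notin T:P_e\in I_e\}$. Summing (7) over all $S$ of size $k$ gives

$$\mathbb E\binom Xk\le\frac1{k!}\Big(\sum_e\phi_e\operatorname{length}\psi'(I_e)\Big)^k.\tag{13}$$

**Proof of Theorem 1.** Take $\psi(p)=\beta^{-1}p\log p$ and $I_e=[\tau,s]$. Each interval $\psi'(I_e)$ has length $\beta^{-1}\log(s/\tau)$. All entries of $P_\beta$ are at most $s$, so $X=|G_\tau(P_\beta)\setminus T|\ge\operatorname{cyc}(G_\tau(P_\beta))$. Apply (13). □

**Proof of Corollary 1.** At most $\kappa$ entries exceed $1/\kappa$, and $r$ entries lie in $T$. Applying (13) with $k=1$ and $I_e=[\tau,1/\kappa]$ gives the upper bound.

For the lower bound, let $\theta=\beta^{-1}\log(1/\tau)$. Fix $e$ and all other costs. When $C_e=c$, write $g(c)=\beta^{-1}\log P_e$ and $q(c)=\Pr[e\in T\mid C]$. By (6), $g'=q-1$. Hence $h=(g+\theta)_+$ is nonincreasing, 1-Lipschitz and at most $\theta$.

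Let $\pi$ be the measure of $\{c\in[0,1]:g(c)+\theta\ge0\}$. This is the conditional probability that $P_e\ge\tau$. We have $h(0)-h(1)\le\pi$. We also have $h(1)\le\theta\pi$, because $h(1)>0$ forces $\pi=1$. Therefore

$$(1+\theta)\pi\ge\theta+g(0)\ge\theta+g(C_e)+C_e-\int_0^1q(c)\,dc.$$

Take expectations and sum over $e$. Since $|T|=r$,

$$(1+\theta)\,\mathbb E|G_\tau(P_\beta)|\ge mn\theta+\mathbb E\sum_e\big(C_e+\beta^{-1}\log P_e\big)-r.\tag{14}$$

The summand is a row term plus a column term. The marginals are uniform, so its uniform average equals its average under $P$. By Gibbs' inequality, that average is at least $-\beta^{-1}\log\sum_ee^{-\beta C_e}$. By Jensen's inequality and $\mathbb Ee^{-\beta C_e}\le1/\beta$, its expectation is at least $-\beta^{-1}\log\kappa$. Substituting into (14) proves the claim. □

**Proof of Corollary 2.** Use $\psi_\epsilon(p)=\gamma p^2/2+\epsilon p\log p$ and $I_{ij}=[\epsilon,\min(a_i,b_j)]$. As $\epsilon\to0$, the length of $\psi_\epsilon'(I_{ij})$ tends to $\gamma\min(a_i,b_j)$.

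The objectives converge uniformly on $\mathbb U$, so their minimizers $P^\epsilon$ converge to the unique minimizer $P$. Hence, for each $C$, we have $\operatorname{supp}P\subseteq G_\epsilon(P^\epsilon)$ for all small $\epsilon$. The count in (13) is at least $\operatorname{cyc}(G_\epsilon(P^\epsilon))$, and Fatou's lemma finishes the proof. □

## B PROOFS FOR ARBITRARY SCALINGS

**Proof of Lemma 2.** Write $Q_e=Me^{\beta(z_e-C_e)}$. The bound $Q\le M$ makes $\boldsymbol z$ feasible, and $Q_e\ge\tau$ implies $C_e-z_e\le\delta$. This proves the inequality.

Conversely, let $\boldsymbol z$ attain (8), and normalize $Q_e\propto e^{\beta(z_e-C_e)}$ to have mass one. By (12), $Q$ is the entropic plan of its own marginals. Every edge with slack at most $\delta$ satisfies $Q_e\ge e^{-\beta\delta}\max Q$, which gives equality. □

**Proof of Theorem 2.** Write $\mathcal K=\mathcal K(\delta)$. A *marked tree* is a spanning tree $T$ together with $\sigma\in\{0,1\}^T$. It determines potentials through $z_e=C_e-\delta\sigma_e$ for $e\in T$, and these depend only on $C_T$. Let $d_e=C_e-z_e$ denote its slacks.

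*Step 1: some marked tree witnesses $\mathcal K$.* Let $G$ be an edge set attaining (8). The polyhedron

$$\{\boldsymbol z:\ z_e\le C_e\text{ for }e\in E,\quad z_e\ge C_e-\delta\text{ for }e\in G\}$$

is nonempty. It contains no line because $A$ has rank $r$, so it has a vertex. There, $r$ linearly independent active constraints define a marked tree. All slacks of this marked tree are nonnegative, and $d_e\le\delta$ on $G\setminus T$. Finally, $|G\setminus T|\ge\operatorname{cyc}(G)=\mathcal K$.

*Step 2: few trees are feasible.* Fix $p\in(0,1/2]$. Let $\eta_e$ be independent Bernoulli$(p)$ variables, independent of $C$, and put $C'=C-\delta\eta$. For $S\subseteq E$, let $V_S$ count the spanning trees $T\subseteq E\setminus S$ for which the solution of $z_e=C'_e$ on $T$ satisfies $z_e\le C'_e$ on $E\setminus S$.

Suppose two such trees $T\ne T'$ have the same degree at every vertex. With $\boldsymbol z$ the potentials of $T$,

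$$\sum_{e\in T}C'_e=\sum_{e\in T}z_e=\sum_{e\in T'}z_e\le\sum_{e\in T'}C'_e.$$

By symmetry equality holds, and this event has probability zero. A degree sequence is a pair of compositions of $r$. Thus $V_S\le4^r$ almost surely.

*Step 3: a weighted count.* Define $\chi(d)=\Pr[\delta\eta_e\le d]$ and $J(d)=\mathbf 1\{0\le d\le\delta\}$. The nonnegative function $\chi+(t+p)J$ is at least $1+t$ on $[0,\delta]$ and equals $1$ on $(\delta,\infty)$. Also, $\mu(\sigma):=\Pr[\eta_T=\sigma]\ge p^r$. Step 1 gives

$$\begin{aligned}
p^r(1+t)^{\mathcal K}&\le\sum_{T,\sigma}\mu(\sigma)\prod_{e\notin T}\big[\chi(d_e)+(t+p)J(d_e)\big]\\
&=\sum_{S\subseteq E}(t+p)^{|S|}\sum_{T\subseteq E\setminus S,\ \sigma}\mu(\sigma)\prod_{e\in S}J(d_e)\prod_{e\notin T\cup S}\chi(d_e).
\end{aligned}$$

For each $S$, condition on $C_{E\setminus S}$. This fixes the potentials and all the factors $\chi(d_e)$. By Definition 1, the conditional expectation of $\prod_{e\in S}J(d_e)$ is at most $\prod_{e\in S}\delta\phi_e$. The remaining sum over $(T,\sigma)$ is exactly $\mathbb E[V_S\mid C]$, which is at most $4^r$. Hence

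$$p^r\,\mathbb E(1+t)^{\mathcal K}\le4^r\prod_e\big(1+(t+p)\delta\phi_e\big)\le4^re^{(t+p)\Lambda}.$$

Choose $p=1/(2+\Lambda/r)$. Then $p\Lambda\le r$, and (9) follows.

*Step 4: choosing $t$.* By Jensen's and Markov's inequalities, for each $t>0$ the bound

$$\mathcal K\le\frac{R+r+t\Lambda}{\log(1+t)}$$

holds in expectation and with probability at least $1-e^{-r}$. Taking $t=\sqrt{2(R+r)/\Lambda}$ and using $1/\log(1+t)\le1/t+1/2$ gives the second bound in (10).

If $\Lambda\le r$, then $R\le r\log(12e)<3.5r$, and $t=r/\Lambda$ gives the first bound. If $\Lambda\ge r$, then $R<3.5\Lambda$, because $\log(4e(2+x))/x$ decreases for $x\ge1$. The second bound is then at most $6.25\Lambda\le7r/\log(1+r/\Lambda)$. Both bounds are deterministic, so we may use the smaller one. □

## C PROOFS FOR THE PROXIMAL-SINKHORN-NEWTON METHOD

**Proof of Corollary 3.** With $\tau=\|\nabla f\|_2$, every row sum of $P(\boldsymbol z)$ is at most $M=s+\tau$. Since $M/\tau\le1+s/\rho_{th}=e^{\beta\delta}$, Lemma 2 and (5) give the first claim.

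Condition (11) says that $\Lambda\le r$. The second bound in (10) is then at most $6.25r$. Hence $\|\hat H\|_0\le15.5r<31n$. □

**Proof of Lemma 3.** Let $\boldsymbol z^*$ be optimal. Put $u_i=x_i-x_i^*$, $v_j=y_j-y_j^*$ and $F=P(\boldsymbol z)-P_\beta$. The entry $F_{ij}$ has the sign of $u_i+v_j$.

Suppose $F_{kl}>0$. Let $I=\{i:u_i\ge u_k\}$ and $J=\{j:v_j\le-u_k\}$. Then $F$ is positive on $I\times J^c$, which contains $(k,l)$, and negative on $I^c\times J$. Thus

$$F_{kl}\le\sum_{i\in I}(F\mathbf 1)_i-\sum_{j\in J}(F^\top\mathbf 1)_j=\sum_{j\notin J}(F^\top\mathbf 1)_j-\sum_{i\notin I}(F\mathbf 1)_i.$$

One of these two expressions omits column $n$, so it is at most $\|\nabla f\|_1$. If $F_{kl}<0$, apply the same argument to $(-u,-v,-F)$. □

**Proof of Theorem 3.** Let $X=\operatorname{cyc}(G_{\rho_{th}}(P_\beta))$, which is sub-Poisson by Theorem 1. Let $G$ be the retained graph at $\boldsymbol z$. For $e\in G$, Lemma 3 gives $(P_\beta)_e\ge\|\nabla f\|_1\ge\rho_{th}$. Hence $G\subseteq G_{\rho_{th}}(P_\beta)$, which proves claim 1.

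With $v_n=0$, the quadratic form of $\hat H$ is

$$\beta\sum_{(i,j)\in G}P_{ij}(u_i+v_j)^2+\beta\sum_{(i,j)\notin G}P_{ij}(u_i^2+v_j^2).\tag{15}$$

In particular $\hat H\succeq H/2\succ0$, so elimination is valid in any order.

For claim 2, repeatedly eliminate a vertex of degree at most two. Each step takes $\mathcal O(1)$ arithmetic operations and does not increase the cycle count. If $k$ vertices remain at the end, they span at least $3k/2$ and at most $k+X$ edges. Thus $k\le2X$, and dense elimination finishes in $\mathcal O(X^3)$ operations.

For claim 3, choose a maximal forest $F\subseteq G$. Define $B$ by deleting the terms of $G\setminus F$ from (15). If the form of $B$ vanishes, then $u_i=-v_j$ on $F$. The same holds on $G$, which has the same components, so (15) vanishes too. Hence $B\succ0$.

The graph of $B$ is a forest, so solving with $B$ costs $\mathcal O(n)$. Multiplying by $\hat H$ costs $\mathcal O(n+X)$. Since $\hat H-B$ has rank at most $X$, the matrix $B^{-1}\hat H$ has at most $X+1$ distinct eigenvalues. Conjugate gradients terminates within that many iterations (Saad, 2003). □

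## D PROOFS FOR SHARPNESS

**Proof of Theorem 4.** Here $\tau=\frac12e^{-\beta\delta}$ with $\delta=\Lambda/(2n)$. The differences $D_j=C_{1j}-C_{2j}$ are independent, with density $1-|d|$ on $[-1,1]$. Let $M$ be their sample median. With $t=x_1-x_2$,

$$P_{1j}=\frac1{n(1+e^{\beta(D_j-t)})},\qquad P_{2j}=\frac1n-P_{1j}.$$

Since $n$ is odd and $\sum_jP_{1j}=1/2$, we have $t\to M$ as $\beta\to\infty$. The larger entry of each column is at least $1/(2n)$, so it is eventually retained. The logarithm of the smaller entry, divided by $\beta$, tends to $-|D_j-M|$.

If $k\ge1$ columns retain both entries, the graph has $k-1$ independent cycles. So, almost surely, the cycle count eventually equals

$$\#\{j:0<|D_j-M|<\delta\}.$$

Given $M$, this is a sum of two independent binomial variables, each with $(n-1)/2$ trials. As $n\to\infty$, $M\to0$ in probability, so both success probabilities are $(2+o(1))\delta$ in probability. The Poisson limit theorem gives the result, with mean $2n\delta=\Lambda$. □

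In the next two proofs, we assign potentials only to the vertices of selected cycles. All other vertices receive potentials so negative that their incident edges have nonnegative slack. A shift between rows and columns then restores $y_n=0$.

**Proof of Theorem 5.** Write $L=\log(1+r/\Lambda)$. If $\Lambda\ge2r$, take the uniform cost and $\delta=\Lambda/n^2$. The feasible point $\boldsymbol z=0$ and (2) give $\mathbb E\mathcal K\ge\Lambda-r\ge\Lambda/2$. Since $r/L\le\Lambda+r/2\le5\Lambda/4$, this suffices.

Now assume $\Lambda<2r$. Set

$$\delta=\min(1,\Lambda/n),\qquad\ell=2+\lceil2\log_2(1/\delta)\rceil,\qquad N=\lfloor n/(2\ell)\rfloor.$$

Then $\ell\le3+n/4\le n/2$, so $N\ge n/(4\ell)$. Also $L\ge\log(3/2)$ and $L\ge\log(1/\delta)$, which give $\ell\le11L$.

*The cost.* Form $N$ disjoint blocks. Each has rows $i\in\mathbb Z/\ell\mathbb Z$ and $2\ell$ columns $(i,0),(i,1)$. The edges joining each of $(i,0)$ and $(i,1)$ to rows $i$ and $i+1$ have standard Gaussian costs. All other costs are uniform on $[32n,64n]$, and all costs are independent. There are at most $2n$ Gaussian edges, so $\Phi\le2n/\sqrt{2\pi}+n/32<n$. Hence $\Phi\delta\le\Lambda$.

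*A nearly balanced cycle in one block.* We use a second-moment argument of the kind used for number partitioning (Karmarkar et al., 1986). Each word $\omega\in\{0,1\}^\ell$ defines a cycle through the columns $(i,\omega_i)$. Its alternating cost is

$$Y_\omega=\sum_i\big(C_{i,(i,\omega_i)}-C_{i+1,(i,\omega_i)}\big)\sim\mathcal N(0,2\ell).$$

Let $Z=\#\{\omega:|Y_\omega|\le\delta\}$, $q=\delta/\sqrt{\pi\ell}$ and $\nu=2^\ell q$. We have $\nu>1$, because $2^{\ell/2}\ge2/\delta$ and $2^{\ell/2}\ge\sqrt\ell$. The Gaussian density gives $e^{-1/8}\nu\le\mathbb EZ\le\nu$.

Two words at Hamming distance $D\ge1$ have correlation $\varrho=1-D/\ell$, and $1-\varrho^2\ge D/\ell$. The probability that both are counted is therefore at most $q^2\sqrt{\ell/D}$. For $D\sim\mathrm{Bin}(\ell,1/2)$,

$$\mathbb E\big[\sqrt{\ell/D};\ D\ge1\big]\le\Big(\mathbb E\frac{2\ell}{D+1}\Big)^{1/2}\le2.$$

Thus $\mathbb EZ^2\le\nu+2\nu^2\le3\nu^2$. By Cauchy–Schwarz, $\Pr[Z>0]\ge e^{-1/4}/3>1/4$.

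*Potentials.* In each block with $Z>0$, select one counted cycle. Starting from potential zero at one vertex, make all but one of its edges tight. The alternating sum of the slacks is $Y_\omega$, so the omitted edge can be chosen to have slack $|Y_\omega|\in[0,\delta]$.

These potentials have absolute value at most $\Sigma$, the sum of the absolute Gaussian costs. Every other edge between selected vertices costs at least $32n$. The potentials are therefore feasible if $\Sigma\le16n$. Since $\mathbb E\Sigma\le2n$, this fails with probability at most $1/8$. Hence

$$\mathbb E\mathcal K(\delta)\ge\frac N4-\frac N8\ge\frac n{32\ell}\ge\frac r{704L}.\qquad\square$$

**Proof of Theorem 6.** Put $h=\lfloor n/\ell\rfloor$ and $D=2/h$. Then $\ell\ge2$ and $\ell^2D\le1/8$. Choose $2\ell$ disjoint layers of $h$ vertices, alternating between rows and columns. A *candidate* is a cycle $v_1,\dots,v_{2\ell}$ with $v_k$ in layer $k$.

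Let $c_k$ be the cost of the edge $v_kv_{k+1}$, with cyclic vertex indices. Define $\pi_1=0$ and $\pi_{k+1}=c_k-\pi_k$ for $1\le k\le2\ell$. Call the candidate *good* if

$$\pi_2,\dots,\pi_{2\ell}\in[0,D]\qquad\text{and}\qquad\pi_{2\ell+1}\in[0,\delta].$$

With potential $\pi_k$ at $v_k$, every edge of a good candidate has slack in $[0,\delta]$. A candidate is good with probability $D^{2\ell-1}\delta$. The expected number of good candidates is thus $\mu=4^\ell\delta/D\ge1/D$.

Let $\alpha=1/(24\ell^2D)$, and select each candidate independently with probability $\alpha/\mu$. Call it *active* if it is good and selected. The expected number of active candidates is $\alpha$. Condition on a given candidate being active. We discard it in any of three cases.

*(a) It has a chord of cost below $2D$.* This has probability at most $2\ell^2D\le1/4$.

*(b) An edge of cost below $2D$ joins it to a vertex-disjoint active candidate.* Two disjoint candidates are joined by $2\ell^2$ edges. This case has probability at most $\alpha\cdot2\ell^2\cdot2D=1/6$.

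*(c) It shares a vertex with another active candidate.* Suppose the shared positions number $v<2\ell$ and form $g\ge1$ cyclic arcs. There are at most $h^{2\ell-v}$ candidates with these shared positions, and each has $2\ell-v+g$ new edges.

Condition on the costs of the given candidate and reveal the new costs in order. For the second candidate to be good, each new cost but the last must fall in an already determined interval of length $D$. The last must fall in one of length $\delta$. The expected number of active candidates with these shared positions is therefore at most

$$\frac\alpha\mu\,h^{2\ell-v}D^{2\ell-v+g-1}\delta=\alpha\,2^{-v}D^g.$$

Each arc is specified by one of $2\ell$ starting points and a length $k$, and $\sum_{k\ge1}2^{-k}=1$. So case (c) has probability at most

$$\alpha\sum_{g\ge1}(2\ell D)^g\le4\alpha\ell D\le\frac1{12}.$$

The three probabilities sum to at most $1/2$, so at least $\alpha/2$ active candidates survive in expectation. The survivors are vertex-disjoint. Their potentials are at most $D$, and every other edge between their vertices costs at least $2D$. The potentials are thus jointly feasible, and

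$$\mathbb E\mathcal K(\delta)\ge\frac\alpha2=\frac h{96\ell^2}\ge\frac n{192\ell^3}.\qquad\square$$
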